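# A Short Proof of Gaifman's Theorem on Reichenbach's Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaifman's theorem says that an exchangeable probability function on a finite unary language, assumed to satisfy Regularity, obeys Reichenbach's Axiom exactly when its de Finetti prior has full support. This note derives both directions, and the uniform version, from the inequality of the arithmetic and geometric means together with compactness. No estimate of the concentration of the posterior is needed.

&nbsp;

This note concerns the following principle of inductive logic, whose association with Reichenbach is due to Putnam (see [1]).¹

**Reichenbach's Axiom, RA**

*For every infinite sequence $\alpha_{h_1}(x),\alpha_{h_2}(x),\dots$ of atoms of $L$ and every $j\le 2^q$,*

$$
\lim_{n\to\infty}\left(w\Big(\alpha_j(a_{n+1})\,\Big|\,\bigwedge_{i=1}^n\alpha_{h_i}(a_i)\Big)-\frac{u_j(n)}{n}\right)=0, \tag{1}
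$$

*where $u_j(n)$ counts the occurrences of $j$ among $h_1,\dots,h_n$.*

> ¹ The language $L$ has unary predicates $R_1,\dots,R_q$ and constants $a_1,a_2,\dots$. Its atoms $\alpha_1(x),\dots,\alpha_{2^q}(x)$ are the formulae $\pm R_1(x)\wedge\dots\wedge\pm R_q(x)$. Throughout, $w$ is an exchangeable probability function on the sentences of $L$, that is, one invariant under permutations of the constants. Let $\mathbb D_{2^q}=\{\vec x\in[0,1]^{2^q}\mid\sum_jx_j=1\}$. By de Finetti's Theorem (see [7]) there is a unique Borel probability measure $\mu$ on $\mathbb D_{2^q}$, the *de Finetti prior* of $w$, such that for all $n$ and $h_1,\dots,h_n$,
>
> $$w\Big(\bigwedge_{i=1}^n\alpha_{h_i}(a_i)\Big)=\int x_{h_1}\cdots x_{h_n}\,d\mu(\vec x).$$
>
> *Regularity*, Reg, says that all these numbers are positive. A *support point* of $\mu$ is a point all of whose open neighbourhoods in $\mathbb D_{2^q}$ have positive measure. The support points form a closed set of measure 1.

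In words, the predictions of $w$ must eventually stay close to the observed frequencies, whatever is observed and whether or not those frequencies converge.

The theorem below was stated by Gaifman in [4]. The note [1] proves that full support is sufficient for RA and sketches a proof that it is necessary; see also [7]. Sufficiency also follows from the work of Diaconis and Freedman [2], which Fudenberg, Lanzani and Strack [3] have extended to priors without full support. The arguments of [1], [2] and [3] show that the whole posterior measure concentrates.

RA, however, mentions only the mean of the posterior. We shall locate that mean directly, by showing that its likelihood is at least the probability which $w$ gave to the sample. For necessity we apply RA to a periodic sequence.

**Theorem 1** *Suppose that the exchangeable probability function $w$ satisfies Reg and has de Finetti prior $\mu$. Then RA holds for $w$ if and only if all points of $\mathbb D_{2^q}$ are support points of $\mu$.*

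**Proof** Write $\vec x^{\,\vec c}=\prod_jx_j^{c_j}$, with $0^0=1$. Both directions end with the familiar fact (Gibbs' inequality) that for $\vec c,\vec x\in\mathbb D_{2^q}$,

$$
\vec x^{\,\vec c}\ge\vec c^{\,\vec c}\quad\Longrightarrow\quad\vec x=\vec c. \tag{2}
$$

Indeed, the hypothesis and the weighted AM–GM inequality give

$$
1\le\prod_{c_j>0}(x_j/c_j)^{c_j}\le\sum_{c_j>0}x_j\le1 .
$$

Equality forces all these ratios $x_j/c_j$ to be 1, and the other coordinates of $\vec x$ to be 0.

*Suppose first that all points are support points.* Fix a sequence of atoms. Let $b_j(n)$ be the conditional probability in (1), let $c_j(n)=u_j(n)/n$, and put

$$
f(\vec x)=x_{h_1}\cdots x_{h_n}=\big(\vec x^{\,\vec c(n)}\big)^n,\qquad Z=\int f\,d\mu .
$$

By Reg, $Z$ and the $b_j(n)$ are positive, and by de Finetti's Theorem $\int x_jf\,d\mu=b_j(n)Z$. For any $\vec x\in\mathbb D_{2^q}$ the $n+1$ non-negative numbers

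$$
f(\vec b(n)),\quad \frac{x_{h_1}f(\vec x)}{b_{h_1}(n)},\quad\dots,\quad\frac{x_{h_n}f(\vec x)}{b_{h_n}(n)}
$$

have product $f(\vec x)^{n+1}$, so by AM–GM their sum is at least $(n+1)f(\vec x)$. Integrating gives $f(\vec b(n))+nZ\ge(n+1)Z$, that is,

$$
f(\vec b(n))\ \ge\ \int f\,d\mu. \tag{3}
$$

Since $\mathbb D_{2^q}$ is compact, RA will follow if we show that $\vec b=\vec c$ whenever $\vec b(n)\to\vec b$ and $\vec c(n)\to\vec c$ along a common subsequence. Take any $\vec y$ whose coordinates are positive and sum to less than 1. The set

$$
U=\{\vec x\in\mathbb D_{2^q}\mid x_j>y_j\text{ for all }j\}
$$

is non-empty and open in $\mathbb D_{2^q}$, so $\mu(U)>0$. As $f\ge f(\vec y)$ on $U$, taking $n$th roots in (3) gives

$$
\prod_jb_j(n)^{c_j(n)}\ \ge\ \mu(U)^{1/n}\prod_jy_j^{\,c_j(n)}. \tag{4}
$$

On the left, discard the factors for which the limit $c_j$ is 0. They are at most 1, so the inequality is preserved. Passing to the limit along the subsequence now gives $\vec b^{\,\vec c}\ge\vec y^{\,\vec c}$. Letting $\vec y\to\vec c$ we obtain $\vec b^{\,\vec c}\ge\vec c^{\,\vec c}$, so $\vec b=\vec c$ by (2).

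*Conversely, suppose that RA holds.* Let $\vec c\in\mathbb D_{2^q}$ have rational coordinates. Choose a finite block $h_1,\dots,h_N$ in which each $j$ occurs $Nc_j$ times, and repeat it for ever. The frequencies along this sequence tend to $\vec c$, so by RA its predictions $\vec b(n)$ do too.

Put $g(\vec x)=x_{h_1}\cdots x_{h_N}=(\vec x^{\,\vec c})^N$, and let $\vec d$ maximize $g$ on the compact set of support points. Then $g\le g(\vec d)$ almost everywhere, and hence

$$
g(\vec d)\ \ge\ \frac{\int g^{r+1}\,d\mu}{\int g^{r}\,d\mu}\ =\ \prod_{i=1}^N b_{h_i}(rN+i-1)\ \longrightarrow\ g(\vec c)\qquad(r\to\infty). \tag{5}
$$

The equality holds because each side is the probability of block $r+1$ given the first $r$ blocks. By (2), $\vec d=\vec c$, so $\vec c$ is a support point. The rational points are dense in $\mathbb D_{2^q}$ and the set of support points is closed, so all points are support points. ∎

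The second half used RA only for periodic sequences. So if $w$ satisfies Reg and $\mu$ lacks full support, RA already fails on a periodic sequence, where the frequencies certainly converge. The first half also delivers the uniform version of RA given in [1]:

**Corollary 2** *Suppose that $w$ is exchangeable and satisfies Reg, and that all points of $\mathbb D_{2^q}$ are support points of its de Finetti prior. Then for each $\epsilon>0$ there is a $k$ such that for all $n\ge k$, all $h_1,\dots,h_n$ and all $j$,*

$$
\left|\,w\Big(\alpha_j(a_{n+1})\,\Big|\,\bigwedge_{i=1}^n\alpha_{h_i}(a_i)\Big)-\frac{u_j(n)}{n}\right|<\epsilon .
$$

**Proof** Otherwise, for some $\epsilon>0$ and infinitely many $n$, we can choose a sample of length $n$ whose vectors $\vec b(n)$ and $\vec c(n)$ differ by at least $\epsilon$ in some coordinate. Along a subsequence these vectors have limits $\vec b\ne\vec c$. But (4) holds for each sample separately, so the argument following it gives $\vec b=\vec c$. ∎

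It may help to record what has been saved. The proof of sufficiency in [1] splits the integrals into parts near to and far from the frequency vector. It then needs a uniform lower bound on the prior mass of a moving neighbourhood, likelihood estimates on that neighbourhood up to the boundary of the simplex, and a uniform entropy gap on the far part. With (3) there is no far part to estimate, and the set $U$ does not move. For necessity, the line (5) replaces the choice of a nearest support point, the separating plane, the two Taylor expansions and a second concentration argument. The longer arguments of [2] and [3] do give explicit concentration bounds for the posterior, which Theorem 1 does not require and which are not claimed here.

Several of the ingredients are old. Bounding $Z$ below by integrating over a set of positive prior mass, as in (4), is a standard step in proofs of Bayesian consistency; see Schwartz [8], and also [1] and [2]. Inequality (3) can alternatively be obtained by combining Jensen's inequality with the harmonic mean formula for the marginal likelihood used by Newton and Raftery [6]. A similar use of Jensen's inequality at the posterior mean of a log-concave model occurs in Spiegelhalter et al. [9]. The ratios of successive moments in (5) belong to the classical theory of means, for which see [5]. What I have not found in earlier work is the use of (3) and (5) to prove the two halves of Gaifman's theorem.

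## References

[1] The note on Gaifman's theorem and Reichenbach's Axiom whose Theorem 1 and Corollary 2 are reproved here. (The copy available to me omits the title and authors.)

[2] P. Diaconis and D. Freedman, On the uniform consistency of Bayes estimates for multinomial probabilities, *Annals of Statistics* 18 (1990), 1317–1327.

[3] D. Fudenberg, G. Lanzani and P. Strack, Pathwise concentration bounds for Bayesian beliefs, *Theoretical Economics* 18 (2023), 1585–1622.

[4] H. Gaifman, Applications of de Finetti's theorem to inductive logic, in R. Carnap and R. C. Jeffrey (eds.), *Studies in Inductive Logic and Probability*, Volume I, University of California Press, 1971.

[5] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, second edition, Cambridge University Press, 1952.

[6] M. A. Newton and A. E. Raftery, Approximate Bayesian inference with the weighted likelihood bootstrap, *Journal of the Royal Statistical Society, Series B* 56 (1994), 3–48.

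[7] J. B. Paris and A. Vencovská, *Pure Inductive Logic*, Cambridge University Press, 2015.

[8] L. Schwartz, On Bayes procedures, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4 (1965), 10–26.

[9] D. J. Spiegelhalter, N. G. Best, B. P. Carlin and A. van der Linde, Bayesian measures of model complexity and fit, *Journal of the Royal Statistical Society, Series B* 64 (2002), 583–639.
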